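# LOWER BOUNDS FOR UNIVERSAL GENERATORS VIA THE TOPOLOGICAL TVERBERG THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leydold's universal hat for $T_c$-concave densities, $c=-r/(r+1)$, has rejection constant $2\alpha(r)\sim2\log r$ when the mode, the density at the mode and the area are known. The c.d.f. at the mode halves this constant. We allow any $k$ further parameters that depend continuously on the density. The best worst-case rejection constant of a hat built from them lies between $2\alpha(r)/(k+1)$ and $2\alpha(r)/(k+1)+1$. For every $r$, no single continuous parameter gives a better worst-case hat or squeeze than the c.d.f. at the mode. We also find, up to absolute constants, the excess of the best rejection constant over 1, and the worst-case expected number of density evaluations (plus one) of the best exact generator with $k$ such parameters.

*Mathematics Subject Classification.* Primary 65C10; Secondary 52A35, 41A46.

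*Key words and phrases.* Universal generators, $T$-concave distributions, rejection constant, side information, topological Tverberg theorem.

## 1. Introduction

A short universal generator avoids an expensive setup by asking its user for a few numbers. An inequality then turns these numbers into a hat that is valid for a whole class of densities. Devroye (1984) did this for log-concave densities. Leydold (2001, 2003) used the ratio-of-uniforms method to reach the $T_c$-concave densities of Hörmann (1995). To state his result, put

$$\alpha(r)=\frac{r+1}{r}\bigl(\gamma+\psi(r+1)\bigr),\qquad \sigma(r)=1-(r+1)^{-1/r},$$

where $\gamma$ is Euler's constant and $\psi$ the digamma function. The limits $\alpha(0)=\pi^2/6$ and $\sigma(0)=1-1/e$ belong to the log-concave case.

**Theorem 1** (Leydold 2003, Theorems 7 and 11). *Let $c=-r/(r+1)$ with $r>0$. The $T_c$-concave probability densities with given mode $\mu$ and given $f(\mu)$ have a common hat of area $2\alpha(r)$. If the value $F(\mu)$ of the c.d.f. is also given, they have a common hat of area $\alpha(r)$ and a common squeeze of area $\sigma(r)$.*

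Leydold points out that a smaller hat can only be obtained from further information about the density. Since $\alpha(r)\to\infty$, one would like to know which information helps, and by how much. The median or a fractional moment might be a better parameter than $F(\mu)$. Ten well-chosen parameters might give a rejection constant that is bounded in $r$.

We show that neither happens. Let $\alpha_k(r)$ be the best worst-case area of a hat built from $\mu$, $f(\mu)$ and $k$ further real parameters. These may be any functionals that are continuous in the $L^1$ distance. For all $r\ge0$ and $k\ge0$ we prove

$$\frac{2\alpha(r)}{k+1}\le\alpha_k(r)<\frac{2\alpha(r)}{k+1}+1,\tag{1}$$

with equality on the left for $k=0,1$ (§3). Thus $F(\mu)$ is exactly optimal among all single continuous parameters. It is also exactly optimal for the squeeze. For many parameters, (1) is complemented by

$$\alpha_k(r)-1\asymp\frac1{k+1}\log\Bigl(1+\frac{r+1}{k+1}\Bigr),\tag{2}$$

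with absolute constants (§4). The obstruction persists if the generator may evaluate $f$ adaptively and need not use rejection. When $Q=\log(r+1)/(k+1)$ is large, the best worst-case expected number of evaluations is of order $Q/\log Q$ (§5). Sections 6 and 7 treat Leydold's heavy-tailed and discrete classes.

The proof of (1) has two steps. First, $k$ continuous parameters cannot reduce the envelope of a *convex* set of functions by more than a factor $k+1$. Second, the $T_c$-concave densities, which are not closed under mixtures, form a convex set when they are described by their level sets.

Earlier results fix the kind of information in advance. For a fixed smooth density, transformed density rejection with $n$ well-placed tangents has excess area of order $n^{-2}$; see Hörmann, Leydold, and Derflinger (2004). Chewi et al. (2022) determine how many evaluations are needed to build hats for several classes of discrete distributions. Devroye (2026) uses a fixed grid of density values to sample log-concave densities in bounded time. Arbitrary continuous parameters are familiar from approximation theory, where DeVore, Howard, and Micchelli (1989) bound their power by the Borsuk–Ulam theorem. That argument produces two indistinguishable densities, so it cannot force a rejection constant above 2. For (1) we need arbitrarily many.

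## 2. Side parameters and level sets

### 2.1. Side parameters

Fix $r\ge0$ and put $\rho=r+1$ and $\beta=-c=r/\rho$. A density $f$ is $T_c$-concave if $T_c(f)$ is concave, where $T_c(x)=-x^c$ for $c<0$ and $T_0=\log$. When the mode, the value at the mode and the area are known, we can standardize $f$. So let $\mathcal F_r$ be the set of upper semicontinuous $T_c$-concave probability densities with $\max f=f(0)=1$, with the $L^1$ metric.

A *list of $k$ parameters* is a continuous map $\pi\colon\mathcal F_r\to\mathbb R^k$. Examples are values of the c.d.f., quantiles and expectations of bounded functions. A *fiber* is a nonempty set $\mathcal X=\pi^{-1}(p)$. A hat or squeeze computed from $\pi(f)$ must be valid on the whole fiber of $f$. We therefore define

$$\alpha_k(r)=\inf_\pi\sup_{\mathcal X}\int\sup_{f\in\mathcal X}f,\qquad \sigma_k(r)=\sup_\pi\inf_{\mathcal X}\int\inf_{f\in\mathcal X}f.$$

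The integrands are monotone on each half-line, hence measurable. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

*Remark.* Some restriction on $\pi$ is needed, since one discontinuous real parameter can encode $f$. It also matters that the list is fixed. Continuous functionals chosen adaptively can be exponentially more powerful (Krieg, Novak, and Ullrich 2024), and our bounds do not cover them.

### 2.2. Profiles

For $z\ge0$ let

$$G(z)=(1+rz)^{-\rho/r},\qquad w=-G',\qquad I(z)=\int_0^zG=1-(1+rz)^{-1/r},$$

with $G(z)=e^{-z}$ if $r=0$. The *profile* of $f$ is the pair $v=(v^-,v^+)$ given by

$$\{x\colon f(x)\ge G(z)\}=[-v^-(z),v^+(z)],\qquad z>0.$$

We regard $v$ as one function on two copies of $(0,\infty)$, each with the measure $w(z)\,dz$, and write $\|v\|$ for its $L^1$ norm. Profiles underlie the inverse-of-$f$ method (Devroye 1986, §IV.6.3). Their addition is the level-set addition of Milman and Rotem (2013).

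**Lemma 2.** *The map $f\mapsto v$ is an isometry of $\mathcal F_r$ onto the convex set of pairs of nonnegative, nondecreasing concave functions with $\|v\|=1$. For every nonempty subfamily, $\int\sup f=\|\sup v\|$ and $\int\inf f=\|\inf v\|$.*

*Proof.* The function $V=G^{-1}(f)$ is a decreasing affine function of $T_c(f)$. Hence $f$ is upper semicontinuous and $T_c$-concave if and only if the epigraph of $V$ is closed and convex. The section of this epigraph at height $z$ is $[-v^-(z),v^+(z)]$, which gives the correspondence. The integral identities follow by measuring the union and the intersection of the regions under the graphs along horizontal sections. Applied to two densities, they give the isometry. □

We identify densities with their profiles. Since $\int\min(z,s)w(z)\,dz=I(s)$, the functions

$$e_0=1,\qquad e_s(z)=\frac{\min(z,s)}{I(s)}\quad(0<s<\infty),\qquad e_\infty(z)=z$$

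have norm 1. Let $e_s^\pm$ be the profile that equals $e_s$ on the indicated side and vanishes on the other. For fixed $z$,

$$s\mapsto e_s(z)\ \text{ is continuous, increasing on }[0,z]\text{ and decreasing on }[z,\infty].\tag{3}$$

**Lemma 3.** *Every $v\in\mathcal F_r$ is the mixture of the $e_s^\pm$ under a unique probability measure $m$ on $\Omega=\{-,+\}\times[0,\infty]$. The map $v\mapsto m$ is weakly continuous, and so each value $v^\pm(z)$ is a continuous parameter.*

*Proof.* On each side, concavity gives

$$v(z)=v(0+)+v'(\infty)z+\int_{(0,\infty)}\min(z,s)\,(-dv'(s)).$$

Thus $m$ has atoms $v(0+)$ at $0$ and $v'(\infty)$ at $\infty$, and equals $I(s)(-dv'(s))$ in between. By (3), weak convergence of $m$ implies pointwise convergence of $v$, hence $L^1$ convergence by Scheffé's lemma. So $m\mapsto v$ is a continuous bijection on a compact space, and its inverse is continuous. □

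By (3), $\sup_se_s(z)=z/I(z)$ and $\inf_se_s(z)=\min(1,z)$. The substitution $u=1-I(z)$ gives

$$\int_0^\infty\frac{z\,w(z)}{I(z)}\,dz=\frac\rho r\int_0^1\frac{1-u^r}{1-u}\,du=\alpha(r),\qquad\int_0^\infty\min(1,z)\,w(z)\,dz=\sigma(r).\tag{4}$$

As $F(0)$ is the $m$-mass of the left half of $\Omega$, this recovers Theorem 1, including its limit case $r=0$. We shall use $\log\rho\le\alpha(r)\le\log\rho+O(1)$.

### 2.3. Coincidence theorems

Besides the Borsuk–Ulam theorem we need two of its relatives. Both are treated in Matoušek (2003, Chapter 6).

**Theorem 4** (Bárány, Shlosman, and Szűcs 1981). *Let $q$ be a prime and $N\ge(q-1)(k+1)+1$. Every continuous map from the simplex $\{\lambda\in[0,1]^N\colon\sum\lambda_l=1\}$ to $\mathbb R^k$ takes a common value at $q$ points with pairwise disjoint supports.*

**Theorem 5** (a special case of Dold 1983). *Let $q$ be a prime and $d=n(q-1)$, $n\ge1$. Every continuous map from the $(d+1)$-fold join of $\mathbb Z_q$ to $(\mathbb R^n)^q$ that commutes with cyclic shifts takes a value whose $q$ components are equal.*

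## 3. The value of $k$ parameters

**Theorem 6.** *Let $v_1,\dots,v_n$ be nonnegative integrable functions on a non-atomic measure space, and let $\pi$ map their convex hull continuously to $\mathbb R^k$. For every $\eta>0$ some fiber of $\pi$ contains functions $g_1,\dots,g_q$ with*

$$\int\max_jg_j\ \ge\ \frac1{k+1}\int\max_iv_i-\eta.$$

*Proof.* Let $h=\max_iv_i$ and assume $S=\int h>0$. Take a prime $q$ and put $N=(q-1)(k+1)+1$ and $\delta=S/(N+n)$.

Partition the space into $n$ sets, with $h=v_i$ on the $i$th. Cut each set into pieces over which $h$ has integral $\delta$, discarding a remainder of integral less than $\delta$. At least $N$ pieces $B_1,\dots,B_N$ result. Choose $i(l)$ with $h=v_{i(l)}$ on $B_l$.

Apply Theorem 4 to $\lambda\mapsto\pi(\sum_l\lambda_lv_{i(l)})$. We obtain $\lambda^1,\dots,\lambda^q$ with disjoint supports such that the functions $g_j=\sum_l\lambda^j_lv_{i(l)}$ lie in one fiber. On $B_l$ we have $g_j\ge\lambda_l^jh$, and at most one $j$ has $\lambda_l^j>0$. Hence

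$$\int\max_jg_j\ \ge\ \delta\sum_l\max_j\lambda^j_l=\delta\sum_j\sum_l\lambda^j_l=\frac{qS}{(q-1)(k+1)+1+n}.$$

The right side tends to $S/(k+1)$ as $q\to\infty$. □

*Remark.* Repeating vertices and passing to a large prime is also how the topological central point theorem is derived from Theorem 4; see Karasev (2012, §4).

### 3.1. Hats

For an interval $[s,s']$ on one side of $\Omega$, let $H_{s,s'}=\sup_{s\le u\le s'}e_u$. By (3),

$$H_{s,u}+H_{u,s'}=H_{s,s'}+e_u\qquad(s\le u\le s').$$

So the excess area is additive. With $\Lambda(s)=\|H_{0,s}\|-1$ we have

$$\|H_{s,s'}\|=1+\Lambda(s')-\Lambda(s).\tag{5}$$

By (4) and dominated convergence, $\Lambda$ increases continuously from $0$ to $\alpha(r)-1$. This suggests cutting $\Omega$ into pieces with equal envelope areas and using their masses as parameters.

**Theorem 7.** *For all $r\ge0$ and $k\ge0$,*

$$\frac{2\alpha(r)}{k+1}\le\alpha_k(r)\le\frac{2\alpha(r)+2\lfloor k/2\rfloor}{k+1}.$$

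*In particular $\alpha_1(r)=\alpha(r)$, and the parameter $F(0)$ attains this value.*

*Proof.* The $e_s^\pm$ with rational $s$ have supremum $z/I(z)$ on both sides. By (4), finitely many of them have a maximum with norm arbitrarily close to $2\alpha$. Their convex hull lies in $\mathcal F_r$ by Lemma 2. Theorem 6 gives the lower bound.

Let $a$ denote the claimed upper bound. We cover $\Omega$ by at most $k+1$ sets, each consisting of one or two closed intervals and having an envelope of norm at most $a$.

- If $k$ is odd, cut each side into $(k+1)/2$ intervals with equal increments of $\Lambda$. By (5) each envelope has norm $1+2(\alpha-1)/(k+1)=a$.
- If $k$ is even and $2\alpha-2\le k$, use the cover for $k-1$. Its envelopes have norm $1+2(\alpha-1)/k\le a$.
- If $k$ is even and $2\alpha-2>k$, then $a>2$. Let one set consist of both copies of $[0,s]$, where $\Lambda(s)=a/2-1$. The remaining increment on each side is $\alpha-a/2=(k/2)(a-1)$. Divide it equally among $k/2$ intervals.

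Enlarge these sets to open sets whose envelopes $H_j$ have norm at most $a+\eta$. Let $(\chi_j)$ be a subordinate continuous partition of unity. The numbers $\pi_j=\int\chi_j\,dm$ are continuous by Lemma 3. They sum to 1, so $k$ parameters determine them. Finally $v\le\sum_j\pi_jH_j$, and this bound has norm at most $a+\eta$. □

*Remark.* The masses used here are explicit. If $f$ is differentiable at a point $x>0$ with $f(x)=G(s)$ and $0<s<\infty$, then integration by parts in Lemma 3 gives

$$m(\{+\}\times(s,\infty])=1-F(x)+I(s)w(s)/|f'(x)|.$$

*Remark.* The lower bound only requires $\pi$ to be continuous on the everywhere positive members of $\mathcal F_r$. This admits values of $f$ at fixed points. Indeed, let $v^\circ=(1+z)/4$ on both sides, apply the theorem to $v\mapsto\pi((1-\eta)v+\eta v^\circ)$, and let $\eta\to0$.

### 3.2. Squeezes

For $s<s'$ we have $\min(e_s,e_{s'})=\min\bigl(z/I(s'),\,s/I(s)\bigr)$, where $0/I(0)$ means 1. By (3) this is also the infimum of $e_u$ over $s\le u\le s'$. Its norm is

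$$W(s,s')=I\bigl(sI(s')/I(s)\bigr)\big/I(s').\tag{6}$$

For the squeeze, only every second parameter improves the order of magnitude.

**Theorem 8.** *For every $r\ge0$ we have $\sigma_1(r)=\sigma(r)$. For fixed $k\ge1$ and $r\to\infty$,*

$$\sigma_k(r)\asymp\Bigl(\frac{\log r}{r}\Bigr)^{1/\lceil k/2\rceil},$$

*with constants that depend on $k$.*

*Proof.* The parameter $F(0)$ gives $\sigma_1\ge\sigma$. Conversely, apply Theorem 4 with $q=2$ to mixtures of $e_0^-$, $e_0^+$ and $e_\infty^+$. Some fiber contains two mixtures with no common component. Their minimum vanishes on the left and is at most $\min(1,z)$ on the right. Hence $\sigma_1\le\sigma$.

Now let $j=\lceil k/2\rceil$ and $\tau=\sigma^{1/j}$, and note that $\sigma\sim(\log r)/r$. Put $s_0=0$ and define $s_1,\dots,s_j=\infty$ by $I(s_i)=\tau^{j-i}$. We claim that $W_i=W(s_i,s_{i+1})\asymp\tau$ for $0\le i<j$.

For $i=0$ we have $\tau^{j-1}=r^{-1+1/j+o(1)}$, so $I(\tau^{j-1})\sim\sigma/j$. Then (6) gives $W_0\sim\tau/j$. For $i\ge1$ we have $W_i=\tau I(s_i/\tau)/I(s_i)$. Since $G(z)\le1/(rz)$,

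$$0\le I(s_i/\tau)-I(s_i)\le r^{-1}\log(1/\tau)=O(\sigma)=O(I(s_i)).$$

This proves the claim.

The $2j\le k+1$ intervals $[s_i,s_{i+1}]$ on the two sides cover $\Omega$. A partition of unity as in Theorem 7 gives $\sigma_k\ge\min_iW_i$.

For the converse, apply Theorem 4 with $q=2$ to the $2j+2\ge k+2$ profiles $e_{s_i}^\pm$. The minimum of two mixtures without a common component is at most the sum of $\min(e,e')$ over all pairs of distinct profiles in this list. By (3) each term has norm at most $\max_iW_i$. Hence $\sigma_k=O(\tau)$. □

## 4. Rejection constants close to 1

The lower bound of Theorem 7 is trivial once $k+1\ge2\alpha(r)$. To cover all $k$ we use the variable $t=t(z)=-\log G(z)$. Then $I=1-e^{-t/\rho}$ and $dz=\rho^{-1}e^{\beta t}dt$, so $z$ is convex in $t$. Put

$$\theta(t)=\rho(e^{t/\rho}-1)=\rho e^{t/\rho}I,\qquad\omega(\delta)=\min(\delta,\delta^2).$$

If $t(a)=t$ and $t(b)=t+\delta$, then

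$$A(a,b):=\int_a^b(z-a)w(z)\,dz=\frac1\rho\int_t^{t+\delta}e^{-y/\rho}(1-e^{y-t-\delta})\,dy.$$

Since $\omega(\delta)/3\le\delta-1+e^{-\delta}\le\omega(\delta)$, we get

$$\frac{e^{-(t+\delta)/\rho}\,\omega(\delta)}{3\rho}\le A(a,b)\le\frac{e^{-t/\rho}\,\omega(\delta)}{\rho}.\tag{7}$$

For $0\le a<u<b$ let $\lambda=(u-a)/(b-a)$ and define, on the right side,

$$g=\min(z,u),\qquad\tilde g=(1-\lambda)\min(z,a)+\lambda\min(z,b).\tag{8}$$

The difference $g-\tilde g$ is a nonnegative tent function on $[a,b]$. Suppose $a,u,b$ correspond to $t,t+\delta,t+2\delta$. Then $\lambda\le1/2$, so $g-\tilde g\ge(z-a)/2$ on $[a,u]$. By (7),

$$\|g-\tilde g\|\ge\frac{e^{-(t+\delta)/\rho}\,\omega(\delta)}{6\rho}=\frac{\omega(\delta)}{6\,\theta(t+\delta)}\,\|g\|.\tag{9}$$

The next lemma adapts the argument of DeVore, Howard, and Micchelli (1989).

**Lemma 9.** *Suppose a convex cone of profiles contains $k+2$ pairs $0\ne\tilde g_i\le g_i$. Suppose the differences $g_i-\tilde g_i$ are nonzero on disjoint sets and $\|g_i-\tilde g_i\|\ge\varepsilon\|g_i\|$. Then every list of $k$ parameters on the profiles of norm 1 in the cone has a fiber whose hat has area at least $1+\varepsilon/2$.*

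*Proof.* Scale each pair so that $\|g_i\|=1$. For $\xi\in\mathbb R^{k+2}$ with $\sum|\xi_i|=1$ let

$$v_\xi=\sum_i\bigl(\max(\xi_i,0)\,g_i+\max(-\xi_i,0)\,\tilde g_i\bigr).$$

Then $0<\|v_\xi\|\le1$ and $\|v_\xi-v_{-\xi}\|\ge\varepsilon$. By the Borsuk–Ulam theorem, $\xi\mapsto(\|v_\xi\|,\pi(v_\xi/\|v_\xi\|))$ agrees at some antipodal pair. This gives two densities in one fiber at distance at least $\varepsilon$. Their maximum has area at least $1+\varepsilon/2$. □

**Lemma 10.** *Let $0<\varepsilon\le1$. Put $M(\varepsilon)=\sqrt{\rho/\varepsilon}$ if $\varepsilon\rho\le1$, and $M(\varepsilon)=(1+\log(\varepsilon\rho))/\varepsilon$ otherwise. Then $O(M(\varepsilon))$ parameters suffice for a hat of area at most $1+2\varepsilon$.*

*Proof.* Let $t_1=\log(1+\varepsilon)$ and $\theta_j=\theta(t_j)$. Define $t_{j+1}=t_j+\delta_j$ by $\omega(\delta_j)=\varepsilon\theta_j$, and stop at the first $n$ with $\theta_n\ge\rho/\varepsilon$. Let $t(z_j)=t_j$ and $z_{n+1}=\infty$. The parameters are the $2n$ values $v^\pm(z_j)$.

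On one side, let $\ell$ interpolate these values linearly, starting from $\ell(0)=0$ and remaining constant after $z_n$. Then $\ell\le v$ and $\ell=\sum_jb_j\min(z,z_j)$ with $b_j\ge0$. Extending the neighboring chords gives

$$v\le\ell+b_j(z-z_j)\ \text{ on }[z_j,z_{j+1}),\qquad v\le\ell+b_1(z_1-z)\ \text{ on }(0,z_1].\tag{10}$$

This hat has norm

$$\|\ell\|+\sum_jb_jA(z_j,z_{j+1})+b_1\bigl(z_1-I(z_1)\bigr).$$

For $j<n$, (7) gives $A(z_j,z_{j+1})\le\varepsilon I(z_j)$. Also $A(z_n,\infty)=\rho I(z_n)/\theta_n\le\varepsilon I(z_n)$. Finally $I(z_1)\ge z_1G(z_1)=z_1/(1+\varepsilon)$, so $z_1-I(z_1)\le\varepsilon I(z_1)$. As $\|\ell\|=\sum_jb_jI(z_j)$, the hats on the two sides have total norm at most $1+2\varepsilon$.

It remains to bound $n$. We have $\theta_1\ge\varepsilon/2$, and convexity gives $\theta_{j+1}-\theta_j\ge\delta_j(1+\theta_j/\rho)$. So an interval $[T,2T)$ contains at most

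$$1+\frac{\min(1/\varepsilon,\sqrt{T/\varepsilon})}{1+T/\rho}$$

of the $\theta_j$. Sum over $T=2^{i-1}\varepsilon<\rho/\varepsilon$, $i\ge0$. The ones contribute $O(1+\log(\rho/\varepsilon^2))=O(M(\varepsilon))$.

If $\varepsilon\rho\le1$, the fractions are at most $\sqrt{T/\varepsilon}\min(1,\rho/T)$, and their sum is $O(\sqrt{\rho/\varepsilon})$. Otherwise the ranges $T\le1/\varepsilon$ and $T\ge\rho$ give geometric sums of size $O(1/\varepsilon)$. Between them lie $O(1+\log(\varepsilon\rho))$ terms, each at most $1/\varepsilon$. □

**Theorem 11.** *Relation (2) holds uniformly for $r\ge0$ and $k\ge0$.*

*Proof.* Let $\kappa=k+1$ and $D=\kappa^{-1}\log(1+\rho/\kappa)$.

For the lower bound put $N=k+2$, and note that $\theta(t)\le2t$ for $t\le\rho$. If $\rho\le eN$, cut the $t$-interval $[0,\rho]$ into $N$ equal parts, each of length $2\delta=\rho/N$. By (9), Lemma 9 applies with $\varepsilon=\rho/(96N^2)$. This suffices because $D\le4\rho/N^2$.

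If $\rho>eN$, let $L=\log(\rho/N)>1$. Then $D\le4L/N$. When $L\ge N$, Theorem 7 gives $\alpha_k-1\ge2L/N-1\ge L/N$. When $L<N$, cut $[N,\rho]$ at the points $Ne^{iL/N}$. Each part $[t,t+2\delta]$ has $\delta\ge1/2$ and $\delta/(t+\delta)=\tanh(L/2N)$. So Lemma 9 applies with $\varepsilon=\tanh(L/2N)/24\asymp L/N$.

For the upper bound let $\varepsilon=KD$ with a large absolute constant $K$, and suppose first that $\varepsilon\le1$. If $\rho\le\kappa$, then $\varepsilon\ge K\rho/(2\kappa^2)$ and

$$M(\varepsilon)\le2\sqrt{\rho/\varepsilon}=O(\kappa/\sqrt K).$$

If $y=\rho/\kappa>1$, then $\varepsilon\rho=Ky\log(1+y)>1$ and

$$M(\varepsilon)\le\kappa\,\frac{1+\log K+2\log(1+y)}{K\log(1+y)}=O\Bigl(\frac{\kappa\log K}{K}\Bigr).$$

For large $K$, Lemma 10 thus uses fewer than $\kappa$ parameters, and $\alpha_k-1\le2KD$.

If $\varepsilon>1$, then $\log\kappa<\kappa<K\log(1+\rho/\kappa)$. Hence $\log(1+\rho)\le(K+1)\kappa D$, and Theorem 7 gives $\alpha_k-1\le2\alpha/\kappa=O(D)$. □

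## 5. Arbitrary generators

So far the hat has majorized $f$ itself and has depended on the parameters only. Adaptive rejection (Gilks and Wild 1992) and rejection from the symmetrized density are not of this form.

We now admit every randomized algorithm that receives $r$ and $\pi(f)$, evaluates $f$ at adaptively chosen points, and returns a variate with density $f$ for each $f\in\mathcal F_r$. Let $E_k(r)$ be the infimum, over such algorithms and all lists of $k$ parameters, of the worst-case expected number of evaluations. Put $Q=(\log\rho)/(k+1)$.

We first construct a generator for $Q\ge9$. Then $\beta\ge1/2$. The function $\varphi=f^{-\beta}$ is convex with $\varphi(0)=1$. For $x\ge e$ we have $f(x)\le1/x$ and hence $\varphi(x)\ge\sqrt e$. Where $f(x)>0$,

$$xf(x)=\frac{x}{\varphi-1}\cdot\Bigl(1-\frac1\varphi\Bigr)\cdot\varphi^{-1/r}.$$

The outer factors are nonincreasing and the middle one lies in $[1/3,1]$. Therefore

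$$x'f(x')\le3xf(x)\qquad(e\le x\le x').\tag{11}$$

In the variable $y=\log\log x$ the density becomes $p(y)=e^yxf(x)$. By (11), $p(y)\le3e\int_{y-1}^yp$ for $y\ge1$. The left side is treated in the same way.

For $0\le j\le k$ let $B_j$ be the set of $x$ with $1+jQ\le\log\log|x|<1+(j+1)Q$. Put $L=\frac12\log Q\ge1$. On both sides of $B_j$ place grid points at $y=1+jQ+iL$, $0\le i<Q/L$. On the cell that starts at a grid point $y$, (11) provides a hat of area at most

$$3e^Lp(y)\le9e^{L+1}\int_{y-1}^yp.\tag{12}$$

Add the rest of the line to $B_0$, and use there the universal hat $h=\sup_{f\in\mathcal F_r}f$. Its area over $|x|<e^e$ is at most $2e^e$. For $|x|\ge e^{e\rho}$ we have $h\le e^{-\rho}$, so the area there is at most $2\int_{t(z)\ge\rho}zw(z)/I(z)\,dz\le4$.

**Algorithm SPLIT**

**Require:** $f\in\mathcal F_r$, $Q\ge9$, and the parameters $P_j=\int_{B_j}f$ for $1\le j\le k$.

1. Set $P_0\leftarrow1-\sum_{j\ge1}P_j$ and draw $J$ from $(P_0,\dots,P_k)$.
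2. Evaluate $f$ at the grid points of $B_J$ and form the hat $h_J$ on $B_J$.
3. **repeat** draw $X$ with density proportional to $h_J$, and $U$ uniform on $(0,1)$,
4. **until** $Uh_J(X)\le f(X)$.
5. **return** $X$.

No generator with $k$ continuous parameters is faster by more than a constant factor, counted in evaluations.

**Theorem 12.** *Uniformly for $r\ge0$ and $k\ge0$,*

$$1+E_k(r)\asymp1+\frac{Q}{\log(2+Q)}.$$

*Proof.* By Theorem 7, $E_k\le\alpha_k=O(1+Q)$. So we may assume that $Q$ is large.

Step 2 of SPLIT takes $2\lceil Q/L\rceil$ evaluations. The expected number of iterations is at most $\sum_j\int h_j$. On each side, the intervals $[y-1,y)$ in (12) cover any point at most twice. The sum is therefore at most $18e^{L+1}+O(1)=O(\sqrt Q)$. This proves the upper bound.

For the lower bound we construct many densities in one fiber that are hard to tell apart. By Bertrand's postulate there is a prime $q\asymp Q/\log Q$ with $2(q-1)\log(240q)\le Q$. Put

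$$d=(k+1)(q-1),\qquad N=2d,\qquad K=120q,$$

so that $(2K)^N\le\rho$. For $1\le i\le N$ take the pair (8) with

$$t(a_i)=(2K)^{i-1},\qquad t(u_i)=Kt(a_i),\qquad t(b_i)=2t(u_i).$$

For $t\le\rho$ we have $t/(2\rho)\le I\le t/\rho$, so $I(a_i)/I(u_i)\le2/K$. Also $I(b_i)/I(u_i)\le2$, and the weight in (8) satisfies $\lambda\le u_i/b_i=1/(e^{\beta t(u_i)}+1)\le2/K$. After scaling each pair to $\|g_i\|=1$, we thus have $\|\tilde g_i\|\le6/K=1/(20q)$.

As in the necklace theorem of Alon (1987), read a point of the $(d+1)$-fold join of $\mathbb Z_q$ as a division of $[0,N]$ into $d+1$ consecutive intervals, each with an owner in $\mathbb Z_q$. Let $l_{ij}$ be the length that $j$ owns in $[i-1,i]$. Set

$$\lambda_{ij}=\max(0,2l_{ij}-1),\qquad v_j=\sum_i\bigl((1-\lambda_{ij})\tilde g_i+\lambda_{ij}g_i\bigr),\qquad v_*=\sum_i\tilde g_i.$$

For each $i$, at most one $\lambda_{ij}$ is positive. By Theorem 5 with $n=k+1$, there is a division for which all $v_j$ have the same norm $S$ and all $v_j/S$ have the same parameters. At least $N-d=d$ of the unit intervals are uncut, so $qS\ge d$. Consequently $\|v_*\|\le N/(20q)\le S/10$.

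Let $f_j\in\mathcal F_r$ have profile $v_j/S$, and let $f_*$ be the function with profile $v_*/S$. Let $C_j$ be the union of the intervals $(v_*(a_i)/S,\,v_*(b_i)/S]$ with $\lambda_{ij}>0$. The sets $C_j$ are pairwise disjoint. The monotone functions $v_j$ and $v_*$ agree outside the corresponding intervals $(a_i,b_i)$, so $f_j=f_*$ outside $C_j$. As $\int f_*\le1/10$, we get $\int_{C_j}f_j\ge9/10$.

Let $n=\lfloor q/2\rfloor-1$ and fix the random numbers of a generator. Run it with the common parameter value, answer its evaluations by $f_*$, and interrupt it if it asks for more than $n$. The evaluation points and the output, if there is one, meet at most $n+1$ of the sets $C_j$. For every other $j$ the run on $f_j$ is the same up to this point, so it does not return a point of $C_j$ within $n$ evaluations.

Now average over the random numbers. For some $j$, the probability of returning a point of $C_j$ within $n$ evaluations of $f_j$ is at most $(n+1)/q\le1/2$. For this density at least $\lfloor q/2\rfloor$ evaluations are needed with probability at least $2/5$. □

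*Remark.* Hiding mass at one of many widely separated scales is a known device for monotone sequences; see Canonne (2015, Proposition 5.8), where the bound is of order $\log n/\log\log n$. Theorem 5 allows us to hide the mass from the parameters as well.

## 6. Heavy-tailed distributions

For $r>0$, Leydold (2003, §5) calls $f\in\mathcal F_r$ heavy-tailed if $xf(x)^{-c}$ is nondecreasing. In terms of the profile this says that $v^\pm(z)/(1+rz)$ is nondecreasing. These profiles form a convex set. Let $\alpha_k^{\mathrm h}(r)$ be the analogue of $\alpha_k(r)$ for this subclass.

On one side, every such profile satisfies

$$v(z)\ge v(s)\min\Bigl(\frac zs,\frac{1+rz}{1+rs}\Bigr)=\frac{v(s)}{s(1+rs)}\,y_s(z),\qquad y_s(z)=\min(z,s)+rsz.$$

The function $y_s$ is itself of this type, and

$$\|y_s\|=I(s)+rs=e^{-t(s)/\rho}(e^{t(s)}-1).\tag{13}$$

So the envelope at $s$ is $s(1+rs)/(I(s)+rs)$, and it is attained by $y_s/\|y_s\|$. The substitution used in (4) shows that its norm on one side is

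$$\alpha^{\mathrm h}(r)=\frac\rho r\int_0^1\frac{1-u^r}{1-u^{r+1}}\,du=-\frac1r\Bigl(\gamma+\psi\Bigl(\frac1{r+1}\Bigr)\Bigr).$$

This is the constant of Leydold's Theorem 13.

**Theorem 13.** *For every $r>0$ we have $\alpha_1^{\mathrm h}(r)=\alpha^{\mathrm h}(r)$, and $F(0)$ attains this value. Uniformly for $r>0$ and $k\ge1$,*

$$\alpha_k^{\mathrm h}(r)-1\asymp\frac1{(r+1)k^2}.$$

*Proof.* Scaling the two halves of the envelope by $F(0)$ and $1-F(0)$ gives $\alpha_1^{\mathrm h}\le\alpha^{\mathrm h}$. Theorem 6, applied to the normalized $y_s$ with rational $s$ on both sides, gives the reverse inequality.

For the lower bound in $k$, add $ruz$ to both functions in (8). They become $y_u$ and $(1-\lambda)y_a+\lambda y_b$, and their difference is unchanged. Cut the $t$-interval $[0,1]$ into $k+2$ equal parts. By (13) and the inequality in (9), Lemma 9 applies with $\varepsilon=1/(48\rho(k+2)^2)$.

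For $r\le1$ the upper bound follows from Theorem 11. Let $r>1$, and on each side put $d=\lim_{z\to\infty}v(z)/z$. Then $dz\le v(z)\le d(z+1/r)$. Hence $d^-+d^+\le1$, and $d^\pm$ are uniform limits of the continuous parameters $v^\pm(z)/z$. Moreover

$$v=dz+(d/r)\,y,\qquad y\text{ concave},\quad0\le y\le1.$$

Take the numbers $t_1,\dots,t_n$ that Lemma 10 constructs for $\rho=2$, so that $n=O(\varepsilon^{-1/2})$. Define $z_j$ by $t(z_j)=t_j$ for the actual $r$. Use $d^\pm$ and $v^\pm(z_j)$ as parameters. Since $\beta\ge1/2$,

$$z_j=(e^{\beta t_j}-1)/r\ge2(e^{t_j/2}-1)/\rho.$$

Thus (7) gives $A(z_j,z_{j+1})\le\varepsilon z_j$ for $j<n$. We also have $z_1-I(z_1)\le\varepsilon z_1$ and $G(z_n)\le\varepsilon$.

Bound $y$ by (10) up to $z_n$, and by 1 beyond. Here $\sum_jb_jz_j=y(z_n)\le1$, so this bound exceeds $y$ by at most $3\varepsilon$ in norm. We obtain a hat of area at most $1+3\varepsilon/r$ from $O(\varepsilon^{-1/2})$ parameters. This settles all $k$ above an absolute constant. For the remaining $k\ge1$ use $\alpha^{\mathrm h}\le1+1/r$. □

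## 7. Discrete distributions

Leydold's discrete hat uses the mode $\mu$, the values $p_\mu$ and $p_{\mu-1}$, and the sum $\sum p_i$. We fix all four. For $M\ge2$ consider the $T_c$-concave vectors $(p_i)_{i\in\mathbb Z}$, supported on an interval, with

$$\max_ip_i=p_0=p_{-1}=1,\qquad\sum_ip_i=M.$$

Define $\alpha_k(r,M)$ as in §2.1, using $\ell^1$-continuous parameters and the rejection constant $M^{-1}\sum_i\sup p_i$ of a fiber.

**Theorem 14.** *For all $r\ge0$ and $k\ge0$ we have $\liminf_{M\to\infty}\alpha_k(r,M)\ge\alpha_k(r)$. For $k=0,1$ the limit exists and equals $2\alpha(r)/(k+1)$.*

*Proof.* Fix $0<\eta<1$. For $f\in\mathcal F_r$ with profile $v$, let $f_\eta$ have profile $(1-\eta)v+\eta v^\circ$, with $v^\circ$ as in §3.1. This density is positive and continuous. It equals 1 on $[-\eta/4,\eta/4]$ and is strictly monotone on each side where it is below 1.

The sum $\sum_if_\eta(i\delta)$ is continuous and strictly decreasing in $\delta$, and differs from $1/\delta$ by at most 1. So it equals $M$ for a unique $\delta=\delta(f)\in[1/(M+1),1/(M-1)]$. For large $M$ the vector $p(f)=(f_\eta(i\delta))_i$ belongs to our class.

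Unimodal densities that converge in $L^1$ to a continuous limit converge pointwise away from their common mode. With domination by the universal hat and the uniqueness of $\delta$, this shows that $f\mapsto p(f)$ is continuous. Any list $\pi$ for vectors therefore gives a list $\pi\circ p$ on $\mathcal F_r$.

On some fiber of $\pi\circ p$, the supremum $H$ of the $f_\eta$ has area at least $(1-\eta)(\alpha_k(r)-\eta)$. On that fiber

$$\sum_i\sup p_i\ge\sum_iH\Bigl(\frac i{M-1}\Bigr)\ge(M-1)\int H-1.$$

Divide by $M$, let $M\to\infty$, and then let $\eta\to0$.

For the upper bound with $k=1$, use the parameter $M^-=\sum_{i<0}p_i$. Interpolate $T_c(p_i)$ linearly over the support. The resulting $T_c$-concave function has area at most $M^-+1$ on the left and $M-M^-$ on the right. By (4) it lies below a hat of area $(M+1)\alpha(r)$ that depends only on $M^-$. The sum of this hat over $\mathbb Z$ is at most $(M+1)\alpha(r)+1$. For $k=0$, bound each of the two areas by $M+1$. □
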